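# Local Covers for the Linearly Relaxed Approximate Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly relaxed approximate linear program (LRALP) is known to be accurate when the selected states conically cover all feature vectors. For polynomial bases on an $n$-dimensional state space, such covers are exponentially large in $n$. We ask how many constraints are needed when transitions are local, as in queuing networks. With $k$ basis functions, we show that $O(k\log k)$ states sampled from geometric state-relevance weights recover the error bound of the unrelaxed program up to a factor $3.5$. No distribution-mismatch term or bounding set is needed. The constant in the sample size is independent of $n$. It is exponential in the horizon in general, and polynomial when the horizon is comparable to the sampled queue lengths. On the binary cube, a lower bound for arbitrary positive combinations of constraints matches the exponent up to a factor doubly logarithmic in the horizon.

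## I. Introduction

Many Markov decision processes (MDPs) have states that are vectors, for example of queue lengths. The number of states is then exponential in the dimension, and exact planning is out of reach. The *approximate linear program* (ALP) of Schweitzer and Seidmann [SS85] searches for a value function in the span of $k$ basis functions. De Farias and Van Roy [dFVR03] bounded its error by a multiple of the best error attainable in that span. Since the ALP has a constraint for every state-action pair, nearly all of its constraints must be dropped before it can be solved.

A common remedy is to sample states from a simple distribution and keep only their constraints. For queuing networks, [dFVR03] uses polynomial bases and a product of geometric distributions, and sampling of this kind remains in use [LCDS26]. The guarantee of [dFVR04], however, concerns sampling from the occupancy measure of an optimal policy. Other distributions incur a mismatch factor, which can be exponential in the dimension. The guarantee also needs an extra set that keeps the program bounded. Unboundedness is a practical obstacle, and recent work avoids it by adapting the program to the observed data [FML23], [Mar+26].

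Lakshminarayanan, Bhatnagar and Szepesvári [LBS17] introduced the LRALP and proposed a geometric criterion: select states whose features have all feature vectors in their conic hull. Such *conic covers* also underlie the planners of [SS20] and [NO23]. Two observations in [LBS17] lead to our question.

- In a queuing experiment with polynomial features, a handful of states works well, although the only conic cover is the whole state space.
- The authors suggest that bases with a limited order of interaction need few constraints. Their supporting example has a state where all features vanish, whereas their error bound needs a positive function in the span. Once the constant function is included, even the basis $1,s_1,\dots,s_n$ on $\{0,1\}^n$ has no conic cover with fewer than $2^n$ states.

A conic cover guards against arbitrary transitions, but a queue only takes short steps. *How many constraints are needed if we know that steps are short, and nothing else about the MDP?*

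Planners that query a simulator adaptively do not answer this question, and have costs of their own. Sparse sampling [KMN02] is exponential in the horizon, with a base that grows with the accuracy and the number of actions. The query bound of TensorPlan is exponential in the number of actions [WSG22].

Our main contribution is to show that, for local transitions and low-degree polynomial bases, sampling from the state-relevance weights works. The dimension enters the sample size only through $k$. We also bound the loss of the greedy policy and prove lower bounds. The key step is a fact about polynomials: a random state is an approximate local maximum with probability bounded below independently of the dimension.

## II. Background

We consider an MDP with finite state space $\mathcal S$ of size $S$, actions $1,\dots,A$, rewards $g_a(s)$, transition matrices $P_a=(p_a(s,s'))$ and discount factor $\alpha\in(0,1)$. The horizon is $H=1/(1-\alpha)$. Let $T_aJ=g_a+\alpha P_aJ$ and $TJ=\max_aT_aJ$, and define $P_u$ and $T_u$ for a policy $u$ in the usual way. The value function $J_u$ and the optimal value function $J^*$ are the fixed points of $T_u$ and $T$ [Put94]. A policy $u$ is *greedy* for $J$ if $T_uJ=TJ$.

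The basis functions are the columns of $\Phi\in\mathbb R^{S\times k}$. The state-relevance weights $c$ form a probability distribution on $\mathcal S$. We write $\mathbb Ef=c^\top f$, $\|f\|_{p,c}=(\mathbb E|f|^p)^{1/p}$ and $f^+=\max(f,0)$. For $\psi>0$, let $\|f\|_{\infty,\psi}=\max_s|f(s)|/\psi(s)$.

As in [dFVR03] and [LBS17], we assume that the span of $\Phi$ contains a positive function $\psi$ with
$$\beta_\psi\doteq\alpha\max_a\|P_a\psi\|_{\infty,\psi}<1 .$$
For example, $\psi=\mathbf 1$ gives $\beta_\psi=\alpha$. The approximation error is $\varepsilon=\min_r\|J^*-\Phi r\|_{\infty,\psi}$, attained at $r^*$. The letter $C$ denotes absolute constants that may change between occurrences.

## III. The LRALP with Local Transitions

Given nonnegative matrices $W_1,\dots,W_A\in\mathbb R_+^{S\times m}$, the LRALP is
$$\min_{r\in\mathbb R^k}\ c^\top\Phi r\quad\text{s.t.}\quad\sum_aW_a^\top(\Phi r-T_a\Phi r)\ge0. \tag{1}$$
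The LRALP *selected by* $\mathcal S_0\subset\mathcal S$ is the special case with the $A|\mathcal S_0|$ constraints $(\Phi r)(s)\ge(T_a\Phi r)(s)$, for $s\in\mathcal S_0$ and all $a$. We write $J_{\rm LRA}=\Phi r$ for any solution $r$.

We work in the following setting.

- The state space is $\mathcal S=\{0,\dots,B\}^n$ with $B\ge1$, and $|s-s'|$ is the $\ell_1$ distance.
- The basis functions are any $k$ polynomials of total degree at most $d$, where $d\ge1$. This includes bases of interaction order $d_0$, with $d=d_0B$.
- The weights are $c(s)\propto\rho^{s_1+\dots+s_n}$ with $\rho\in[1/2,1]$. Their *scale* is $\sigma=\min\{B,1/(1-\rho)\}\ge1$. Uniform weights have $\sigma=B$.

For $\lambda\in(0,1]$, we call the MDP *$\lambda$-local* if
$$\gamma_\lambda\doteq\alpha\max_{s,a}\sum_{s'}p_a(s,s')\,e^{\lambda|s-s'|}<1. \tag{2}$$
If every step has length at most $\ell$, then (2) holds with $\lambda=1/(2\ell H)$ and $\gamma_\lambda\le\sqrt\alpha$. Thus $1/\lambda$ plays the role of the horizon. A queuing network with one arrival or service completion per step has $\ell=2$. Condition (2) also allows rare long jumps. It requires no factored structure or mixing.

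## IV. Main Results

Let $\tau=1/(\lambda\sigma)$ be the horizon in units of the scale, and define
$$L=d\log\big(2d(1+\tau)\big),\qquad \Theta_C=\min\Big\{e^{CL^2/\lambda},\ (2/\lambda)^{\exp(CL)}\Big\}.$$
These quantities do not depend on $n$. Since $\tau\le1/\lambda$, they are also bounded uniformly in $B$ and $\rho$.

**Theorem IV.1 (Error Bound for the Sampled LRALP).** *There is an absolute constant $C$ such that the following holds for $\delta\in(0,1)$. Let $\mathcal S_0$ consist of*
$$m_0\ge\Theta_C\,\big(k\log(2k)+\log(1/\delta)\big)$$
*independent draws from $c$. With probability at least $1-\delta$, simultaneously for all $\lambda$-local MDPs, the LRALP selected by $\mathcal S_0$ has a solution, and every solution satisfies*
$$\|J^*-J_{\rm LRA}\|_{1,c}\le\frac{7\,c^\top\psi}{1-\beta_\psi}\,\varepsilon . \tag{3}$$
*Moreover, every policy $u$ that is greedy for $J_{\rm LRA}$ satisfies*
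$$\|J^*-J_u\|_{1,c}\le\frac{e^{CL}\,c^\top\psi}{(1-\gamma_\lambda)(1-\beta_\psi)}\,\varepsilon . \tag{4}$$

Theorem 3 of [dFVR03] gives (3) for the full ALP with $2$ in place of $7$. For fixed degree, step length and confidence, Theorem IV.1 has two consequences.

- For any $n$ and $B$, it suffices to sample $k\log(2k)\cdot e^{O(H\log^2(2H))}$ states.
- If $H=O(\sigma)$, then $k\log(2k)\cdot(2H)^{O(1)}$ states suffice, and the factor $e^{CL}$ in (4) is a constant. The experiment of [LBS17] has a horizon comparable to the buffer size. Whenever $B\ge H\ge2$, one can enter this regime by taking $\rho=\alpha$.

A bound on the distribution mismatch cannot give these results. On $\{0,1\}^n$ with uniform $c$, consider the chain that sets one nonzero coordinate to zero in each step. Its discounted occupancy measure $\mu^*$ has $\mu^*(0)/c(0)=(1+\alpha)^n$. With the basis $1,s_1,\dots,s_n$, both the mismatch bound and a conic cover require exponentially many states. For fixed $\alpha$, Theorem IV.1 requires $O(n\log n)$.

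The geometric notion behind the theorem is the following. A state $s$ is a *$\lambda$-peak* of $f:\mathcal S\to\mathbb R$ if
$$f(s)>0\quad\text{and}\quad f(s')\le e^{\lambda|s-s'|}f(s)\ \text{ for all }s'\in\mathcal S .$$
Peaks are multiplicative versions of the points in Ekeland's variational principle [Eke74]. We call $\mathcal S_0$ a *$\lambda$-local cover* if it contains a $\lambda$-peak of every $f$ in the span of $\Phi$ with $\mathbb Ef^+>\mathbb E|f|/10$. When $\mathbf 1$ is in the span, a conic cover contains a global maximizer of every such $f$, so it is a local cover for every $\lambda$.

**Theorem IV.2.** *If the MDP is $\lambda$-local and $\mathcal S_0$ is a $\lambda$-local cover, then the LRALP selected by $\mathcal S_0$ has a solution. Every solution satisfies (3), and the same bound holds for $\|J_{\rm LRA}-\Phi r^*\|_{1,c}$.*

*Proof.* We use the shift along $\psi$ from [dFVR03] and the splitting by sign from [LBS17]. Let $\eta=\varepsilon(1+\beta_\psi)/(1-\beta_\psi)$ and $J_\pm=\Phi r^*\pm\eta\psi$. Then
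$$|TJ_\pm-J^*|\le\beta_\psi(\eta+\varepsilon)\psi=(\eta-\varepsilon)\psi .$$
Hence $J_+\ge TJ_+$ and $J_-\le TJ_-$. In particular, $J_+$ is feasible.

Let $J=\Phi r$ be feasible and put $f=J_--J$. For $s\in\mathcal S_0$, choose $a$ with $J_-(s)\le(T_aJ_-)(s)$. Subtracting the constraint at $(s,a)$ gives $f(s)\le\alpha(P_af)(s)$. At a $\lambda$-peak, (2) would give $\alpha(P_af)(s)\le\gamma_\lambda f(s)<f(s)$. So $\mathcal S_0$ contains no $\lambda$-peak of $f$, and therefore $\mathbb Ef^+\le\mathbb E|f|/10$. Since $|f|=2f^+-f$,
$$0\le8\,\mathbb Ef^+\le c^\top(J-J_-).$$
The objective is thus bounded below, and a solution exists.

For $J=J_{\rm LRA}$ we have $c^\top J\le c^\top J_+$, so $\mathbb Ef^+\le\eta\,c^\top\psi/4$. Consequently,
$$\|J-\Phi r^*\|_{1,c}=c^\top(J-\Phi r^*)+2\,\mathbb E(f+\eta\psi)^+\le3.5\,\eta\,c^\top\psi .$$
Finally, $\|J^*-\Phi r^*\|_{1,c}\le\varepsilon\,c^\top\psi$ and $3.5\eta+\varepsilon\le7\varepsilon/(1-\beta_\psi)$. ∎

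The next theorem limits every relaxation chosen without looking at the transitions, including those with dense $W_a$.

**Theorem IV.3 (Lower Bounds).** *There are absolute constants $C,\lambda_0>0$ with the following property. Let $c$ be uniform, let $\Phi$ span all polynomials of degree at most $d$, and let $\alpha\ge1/2$. Fix any nonnegative $W_1,\dots,W_A$ with $m$ columns. In each case below, there is an MDP of the stated kind with $J^*=0$ for which (1) is unbounded.*

1. *Unrestricted transitions, if $m<e^{n/32}$.*
2. *Deterministic steps of length at most one, if $m<\frac12\big(2^b/(b+1)\big)^d$ for some integer $1\le b\le\min\{n/d,\ H/(8B)\}$.*
3. *$\lambda$-local transitions, if $B=1$, $\lambda\le\lambda_0$, $6\le d\le1/\lambda$, $n\ge\lambda^{-d}$ and*
$$m<\exp\Big(\frac{L^2}{C\lambda\log L}\Big).$$

Part 1, which resembles the batch lower bound of Zanette [Zan21], shows that a limited order of interaction does not suffice without locality. Part 2 shows that exponential growth in $dH/B$ is unavoidable in high dimension, even with unit steps.

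Part 3 shows that the exponent $L^2/\lambda$ in Theorem IV.1 is optimal on the cube up to the factor $\log L$. In this range the exponent is of order $d^2\lambda^{-1}\log^2(1/\lambda)$, and for $n=\lceil\lambda^{-d}\rceil$ the factor $k\log(2k)$ is negligible beside it.

## V. Proof of Theorem IV.1

We show that the peaks of a polynomial have large measure, and then that one sample meets the peaks of all relevant polynomials.

Let $\mathcal P_d$ be the space of polynomials of total degree at most $d$ and degree at most $B$ in each variable. Reduction modulo $\prod_{j=0}^B(x_i-j)$ identifies the span of $\Phi$ with a subspace of $\mathcal P_d$. For $f\in\mathcal P_d$ and $x\in\mathcal S$, write
$$f(x+\sigma w)=\sum_{|\nu|\le d}b_\nu w^\nu,\qquad N_f(x)=\Big(\sum_\nu b_\nu^2\Big)^{1/2}.$$
For fixed $x$, this is a norm in $f$, and $N_f(x)\ge|f(x)|$. Put $K=(1+4d\tau)^d\le e^{CL}$.

**Lemma V.1.** *For $f\in\mathcal P_d$, $x,y\in\mathcal S$ and $t=|x-y|$,*
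$$|f(y)|\le KN_f(x)\,e^{\lambda t/4}, \tag{5}$$
$$\sum_{i=1}^n\max_\pm|f(y\pm e_i)-f(y)|^2\le d^3\sigma^{-2}(2+t/\sigma)^{2d}N_f(x)^2. \tag{6}$$

*Proof.* Let $w=(y-x)/\sigma$ and $v_i=|w_i|$. Every monomial $v^\nu$ with $|\nu|\le d$ has coefficient at least one in $(1+\sum_iv_i)^d$. Thus $|f(y)|\le N_f(x)(1+t/\sigma)^d$. Since $1+t/\sigma\le(1+4d\tau)(1+\lambda t/(4d))$, (5) follows.

Let $M_i=\max\{|b_\nu|:\nu_i\ge1\}$. Each $\nu$ involves at most $d$ coordinates, so $\sum_iM_i^2\le dN_f(x)^2$. Also,
$$|(w\pm e_i/\sigma)^\nu-w^\nu|\le(v+e_i/\sigma)^\nu-v^\nu,$$
and both sides vanish if $\nu_i=0$. The same comparison of coefficients gives
$$|f(y\pm e_i)-f(y)|\le M_i\Big[\big(1+\tfrac{t+1}\sigma\big)^d-\big(1+\tfrac t\sigma\big)^d\Big]\le M_i\frac d\sigma\Big(2+\frac t\sigma\Big)^d .$$
Squaring and summing proves (6). ∎

The next lemma follows the usual tensorization proof of Bonami's inequality [OD14, Ch. 9–10]. We include it because we need constants that are uniform in $B$ and $\rho$.

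**Lemma V.2.** *With $\kappa=(Cd)^{2d}$, every $f\in\mathcal P_d$ satisfies*
$$\|N_f\|_{2,c}\le\kappa\|f\|_{2,c},\qquad\|f\|_{2,c}\le\kappa^2\|f\|_{1,c}.$$

*Proof.* We omit the subscript $c$. First let $n=1$, and let $h_0=1,h_1,\dots,h_B$ be the orthonormal polynomials of $c$. We have $\rho\ge e^{-2/\sigma}$ and $\sum_{i\le B}\rho^i\le2\sigma$, so $c(i)\ge e^{-2i/\sigma}/(2\sigma)$.

Fix $1\le j\le B$ and let $q=\max\{1,\lfloor\sigma/(j+1)\rfloor\}\ge\sigma/(4j)$. The integers $0\le i<(j+1)q$ are at most $\max\{j,\sigma\}\le\min\{B,j\sigma\}$. The sum of $h_j(i)^2$ over them is therefore at most $2\sigma e^{2j}$. They split into $q$ progressions with $j+1$ terms and step $q$, on one of which $h_j^2\le8je^{2j}$. Lagrange interpolation on that progression yields
$$|h_j(z)|\le(Cj)^j(1+|z|/\sigma)^j,\qquad z\in\mathbb C .$$
Parseval's identity on the circle $|z-x|=\sigma$ gives $N_{h_j}(x)\le(Cj)^j(2+x/\sigma)^j$. Moreover, $c\{x\ge v\sigma\}\le e^{1-v}$ for $v\ge0$. This is immediate if $\sigma=B$, and otherwise follows from $c\{x\ge i\}\le\rho^i$. Hence
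$$\omega_j\doteq2^{j+2}\|N_{h_j}\|_4^2\le(Cj)^{4j}.$$

Set $\omega_0=1$ and write $f=f_0+g$, where $g=\sum_{j\ge1}f_jh_j$. The triangle and Cauchy–Schwarz inequalities give $4\|N_g\|_4^2\le\sum_{j\ge1}\omega_jf_j^2$. Since $\mathbb Eg=0$, we have $\|N_f\|_2^2=f_0^2+\|N_g\|_2^2$ and
$$\mathbb Ef^4\le f_0^4+6f_0^2\|g\|_4^2+4|f_0|\|g\|_4^3+\|g\|_4^4\le(f_0^2+4\|g\|_4^2)^2 .$$
So both $\|N_f\|_2^2$ and $\|f\|_4^2$ are at most $\sum_j\omega_jf_j^2$.

For general $n$, expand $f=\sum_{|\nu|\le d}f_\nu\prod_ih_{\nu_i}(x_i)$. We claim that both quantities are at most $\sum_\nu f_\nu^2\prod_i\omega_{\nu_i}$.

The quadratic form $\|N_f\|_2^2$ is a tensor power of the univariate form, and tensor powers preserve the order of positive semidefinite forms. This proves the claim for $\|N_f\|_2^2$.

For $\|f\|_4^2$, write $f=\sum_jh_j(x_n)F_j(x_1,\dots,x_{n-1})$. The univariate bound in $x_n$ gives $\|f\|_4^2\le\|\sum_j\omega_jF_j^2\|_2\le\sum_j\omega_j\|F_j\|_4^2$, and induction applies.

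As $\prod_i\omega_{\nu_i}\le\kappa^2$, we obtain the first assertion and $\|f\|_4\le\kappa\|f\|_2$. Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ gives the second. ∎

We now come to the main step. We move a typical state to a peak and show that few states move to the same peak. The idea of measuring a contact set through a map onto it is familiar from the Alexandrov–Bakelman–Pucci estimate [CC95]. Put $\xi=1/(20\kappa^2)$.

**Proposition V.3.** *Let $f\in\mathcal P_d$ satisfy $\|f\|_{2,c}=1$ and $\mathbb Ef^+\ge\mathbb E|f|/10$. Let $Y_f$ be the set of $(\lambda/2)$-peaks of $f$ at which $f\ge\xi$. Then $c(Y_f)\ge1/\Theta_C$.*

*Proof.* By Lemma V.2 and Cauchy–Schwarz, $2\xi\le\mathbb Ef^+\le\xi+c\{f\ge\xi\}^{1/2}$. With $R=2\kappa/\xi$, Markov's inequality gives $c\{N_f>R\}\le\xi^2/4$. Thus
$$X=\{x:f(x)\ge\xi,\ N_f(x)\le R\}\quad\text{has}\quad c(X)\ge\xi^2/2 .$$

*Moving to a peak.* For $x\in X$, choose $\pi(x)$ to maximize $f(y)e^{-\lambda|y-x|/2}$ over $y\in\mathcal S$. By the triangle inequality, $\pi(x)\in Y_f$. With $t=|\pi(x)-x|$, maximality and (5) give
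$$\xi e^{\lambda t/2}\le f(\pi(x))\le KRe^{\lambda t/4}.$$
Hence $t\le t_0\doteq(4/\lambda)\log(KR/\xi)\le CL/\lambda$.

*Locating the moved coordinates.* Fix $y\in\pi(X)$ and define
$$I(y)=\Big\{i:\ \max_\pm|f(y\pm e_i)-f(y)|\ge\lambda\xi/4\Big\}.$$
Suppose $\pi(x)=y$ and $x_i\ne y_i$. Let $y'$ be obtained from $y$ by moving coordinate $i$ one unit towards $x_i$. Maximality gives $f(y')\le e^{-\lambda/2}f(y)$, so $f(y)-f(y')\ge\lambda\xi/4$. Thus every preimage of $y$ agrees with $y$ outside $I(y)$, a set that depends only on $y$.

Applying (6) with any one preimage gives
$$|I(y)|\le D\doteq16d^3\tau^2(R/\xi)^2(2+t_0/\sigma)^{2d}\le e^{CL}.$$
The last inequality uses $t_0/\sigma\le CL\tau$ and $d\log(2d)\le L\le2d^2(1+\tau)$.

*Counting preimages.* The number of integer vectors supported on $I(y)$ with $\ell_1$ norm at most $t_0$ is at most
$$M=\min\{(2D+1)^{t_0},\ (2t_0+1)^D\}.$$
The first bound lists unit steps, and the second lists coordinates. Each preimage $x$ also has $c(x)\le\rho^{-t_0}c(y)\le e^{2t_0/\sigma}c(y)$. Summing over $y$,
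$$\xi^2/2\le c(X)\le e^{CL\tau}M\,c(Y_f).$$
Since $\tau\le\min\{1/\lambda,e^L\}$ and $L\ge\log2$, the two bounds on $M$ give the two terms of $\Theta_C$. ∎

**Proposition V.4.** *The sample in Theorem IV.1 is a $\lambda$-local cover with probability at least $1-\delta$.*

*Proof.* Let $\Theta$ be the value of $\Theta_C$ in Proposition V.3. Take an orthonormal basis $(\varphi_j)$ of the span of $\Phi$ and put $Z^2=\sum_jN_{\varphi_j}^2$. Then $N_g\le\|g\|_{2,c}Z$ for every $g$ in the span, and $\mathbb EZ^2\le k\kappa^2$. With $Z_0=\kappa\sqrt{2k\Theta}$, each set $Y_f'=Y_f\cap\{Z\le Z_0\}$ therefore has measure at least $1/(2\Theta)$.

Let $\zeta=\lambda\xi/(8KZ_0)$. Suppose that $y\in Y'_f$ and that $g$ is in the span with $\|g\|_{2,c}\le\zeta$. By (5), for any state $z$ at distance $t\ge1$ from $y$,
$$(f+g)(y)\ge(1-\lambda/8)f(y),\qquad(f+g)(z)\le(1+\lambda/8)e^{\lambda t/2}f(y).$$
As $(1+\lambda/8)/(1-\lambda/8)\le e^{\lambda/2}$, the state $y$ is a $\lambda$-peak of $f+g$.

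Let $U$ be the set of unit vectors in the span with $\mathbb Ef^+>\mathbb E|f|/10$. It contains a $\zeta$-net of itself with at most $(3/\zeta)^k$ elements. Peaks are invariant under positive scaling. Hence $\mathcal S_0$ is a local cover whenever it meets $Y_f'$ for every $f$ in the net. This fails with probability at most
$$(3/\zeta)^ke^{-m_0/(2\Theta)}.$$
We have $\log(3/\zeta)\le\frac12\log k+C\log\Theta$. Any fixed power of $\Theta$ is absorbed by increasing the constant in $\Theta_C$, so the stated sample size suffices. ∎

Proposition V.4 and Theorem IV.2 prove (3). To prove (4), we use the growth bound (5) in place of a change of measure. A related use of polynomials in transfer learning appears in [KZZ24].

Let $u^*$ be an optimal policy. Since $T_uJ_{\rm LRA}\ge T_{u^*}J_{\rm LRA}$,
$$J^*-J_u=(I-\alpha P_u)^{-1}(J^*-T_uJ^*)\le(I-\alpha P_u)^{-1}\alpha(P_{u^*}+P_u)|J^*-J_{\rm LRA}| .$$
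Fix $x$, and put $h=J_{\rm LRA}-\Phi r^*$ and $\chi(s)=e^{\lambda|s-x|}$. By (5), $|J^*-J_{\rm LRA}|\le\varepsilon\psi+KN_h(x)\chi$. By (2), $\alpha P_a\chi\le\gamma_\lambda\chi$ for every $a$. Summing the geometric series and evaluating at $x$,
$$(J^*-J_u)(x)\le\frac{2\varepsilon\psi(x)}{1-\beta_\psi}+\frac{2KN_h(x)}{1-\gamma_\lambda}.$$
Now average over $x\sim c$. Lemma V.2 gives $\mathbb EN_h\le\kappa^3\|h\|_{1,c}$, and Theorem IV.2 bounds $\|h\|_{1,c}$. Since $K\kappa^3\le e^{CL}$, (4) follows. ∎

## VI. Proof of Theorem IV.3

In all three constructions, rewards are zero and all actions share one transition matrix $P$. The constraints become $w^\top(J-\alpha PJ)\ge0$, where $w$ ranges over the columns of $\sum_aW_a$. We discard zero columns and normalize the others to sum to one.

Suppose $f\in\mathcal P_d$ has $\mathbb Ef>0$, and let $\Delta=f-\alpha Pf$. If $w^\top\Delta\le0$ for all columns, then $-tf$ is feasible for every $t>0$, and (1) is unbounded.

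Let $\theta$ independently reflect each coordinate, $x_i\mapsto B-x_i$, with probability $1/2$. Reflections preserve $c$, $\mathcal P_d$ and distances. Replacing $f$ by $f\circ\theta$ and $P(s,s')$ by $P(\theta s,\theta s')$ replaces $\Delta$ by $\Delta\circ\theta$. By a union bound, it is enough to show
$$\Pr\{w^\top(\Delta\circ\theta)>0\}<1/m\quad\text{for every probability vector }w. \tag{7}$$

**Claim VI.1.** *Suppose $\Delta\le-\eta$ outside a set $E$ and $\Delta\le R\eta$ on $E$, where $\eta,R>0$. Then the probability in (7) is at most $(R+1)\max_s\Pr\{\theta s\in E\}$.*

*Proof.* We have $\Delta\le\eta((R+1)\mathbf 1_E-1)$. Apply Markov's inequality to $w^\top(\mathbf 1_E\circ\theta)$. ∎

*Part 1.* Let $\bar x=\frac1n\sum_i(2x_i/B-1)$ and $f=\bar x+\alpha/2$. Let every state jump to $(B,\dots,B)$. Then $\Delta\le\bar x-1/4$. The variable $w^\top(\bar x\circ\theta)$ is an average of $n$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $1/4$ with probability at most $e^{-n/32}$.

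*Part 2.* Take disjoint sets $I_1,\dots,I_d$ of $b$ coordinates each, and let
$$f(x)=\prod_{j=1}^d\Big(B+\sum_{i\in I_j}x_i\Big).$$
Let $E$ be the set on which all these coordinates equal $B$. On $E$ the chain stays put, so $\Delta=(1-\alpha)B^d(b+1)^d$.

Elsewhere the chain increments one of these coordinates that is below $B$. This multiplies $f$ by at least $1+1/(2Bb)\ge1+4/H$, so $\Delta\le-(1-\alpha)f\le-(1-\alpha)B^d$. Since $\Pr\{\theta s\in E\}\le2^{-bd}$, Claim VI.1 with $R=(b+1)^d$ gives (7).

For Part 3 we need a linear equation that is rarely satisfied but can always be satisfied after very few flips.

**Lemma VI.2.** *For every $\ell\ge1$ there is an integer-valued affine function $F$ of at most $2\ell\,3^{2^{\ell-1}}$ binary variables with the following properties:*

- *$|F|\le\ell\,3^{2^\ell}$;*
- *$F$ vanishes on at most a fraction $2^{-2^\ell}$ of the cube;*
- *every point is within distance $4\ell$ of a zero of $F$.*

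*Proof.* For $1\le j\le\ell$, let $n_j=3^{2^{\ell-j}}$. Put $\Lambda_j=\prod_{i<j}n_i$ and $\Lambda=\Lambda_{\ell+1}=3^{2^\ell-1}$, so that $\Lambda_jn_j^2=3\Lambda$.

Level $j$ has three variables of weight $i\Lambda_j$ for each $1\le i\le(n_j-1)/2$. Its total weight is $3\Lambda_j(n_j^2-1)/8\le2\Lambda$. Add $2\ell$ top variables of weight $\Lambda$. Let $F$ be the weighted sum of all variables, minus $2\ell\Lambda$. The bounds on $|F|$ and on the number of variables follow.

The weights include $3^0,\dots,3^{2^\ell-1}$, which have distinct subset sums. Given all other variables, at most one assignment of these $2^\ell$ variables makes $F$ vanish. This proves the second property.

For the third, suppose $\Lambda_j$ divides $F$, as it does for $j=1$. Among the three variables of weight $i\Lambda_j$, two have the same value. Flipping either one changes $F$ by $\epsilon_ii\Lambda_j$, for a common sign $\epsilon_i$. The numbers $0$ and $\epsilon_ii$ occupy $(n_j+1)/2$ residues modulo $n_j$. By the pigeonhole principle, every residue is a sum of two of them. So at most two flips at level $j$ make $F$ divisible by $\Lambda_{j+1}$.

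After level $\ell$, the levels together contribute a multiple of $\Lambda$ in $[0,2\ell\Lambda]$. At most $2\ell$ flips of top variables then give $F=0$. ∎

*Part 3.* Put
$$q=\lfloor(d-2)/4\rfloor,\qquad b=\lfloor1/\lambda\rfloor,\qquad G=q\log b .$$
Under the hypotheses, $L/C\le G\le L$. By taking $\lambda_0$ small, we may assume that $b$ and $G$ exceed any required absolute constant. Let $\ell\ge2$ be the largest integer with $2^\ell\le G/30$, and let $M=\lfloor bG/(80\ell)\rfloor$.

Take $q$ blocks of $b$ variables, and let $\bar x_i$ be the average of $2x_j-1$ over block $i$. Take $M$ further blocks $z^1,\dots,z^M$ as inputs to the function $F$ of Lemma VI.2. This uses at most $qb+bGe^{G/50}\le e^{2G}\le\lambda^{-d}$ variables. Define
$$v=\prod_{i=1}^q\bar x_i^2,\qquad Q=\frac2M\sum_{j=1}^MF(z^j)^2,\qquad f=v-2e^{G/10}v^2Q .$$
Then $f\le1$, its degree is at most $4q+2\le d$, and $0\le Q\le2\ell^29^{2^\ell}\le e^{G/10}$. Since $\mathbb Ev=b^{-q}$ and $\mathbb Ev^2\le3^qb^{-2q}$,
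$$\mathbb Ef\ge b^{-q}\big(1-2e^{G/5}(3/b)^q\big)\ge b^{-q}\big(1-2e^{G/5-G/2}\big)>0 .$$

Every state is within distance $qb+4\ell M\le G/(10\lambda)$ of a state with $v=1$ and $Q=0$, where $f=1$. Let the chain jump to such a state with probability $p=(1-\alpha)e^{-G/10}$ and otherwise stay put. Then $\gamma_\lambda\le\alpha(2-\alpha)<1$, so the chain is $\lambda$-local. Also,
$$\Delta=(1-\alpha+\alpha p)f-\alpha p,\qquad 0<1-\alpha+\alpha p\le2(1-\alpha).$$

Let $E=\{Q<1\}$. Outside $E$ we have $f\le v-2e^{G/10}v^2\le e^{-G/10}/8$, and hence $\Delta\le p/4-p/2=-p/4$. On $E$ we have $\Delta\le2(1-\alpha)=8e^{G/10}\cdot p/4$.

On $E$, more than half of the integers $F(z^j)$ vanish. Since $\theta s$ is uniform on the cube,
$$\Pr\{\theta s\in E\}\le2^M2^{-2^\ell M/2}\le2^{-2^\ell M/4}.$$
By Claim VI.1, (7) holds whenever $m<2^{2^\ell M/4}/(9e^{G/10})$. As $2^\ell\ge G/60$ and $\ell\le\log_2G$, the logarithm of this threshold is at least $bG^2/(C\log G)$. This is at least $L^2/(C\lambda\log L)$ after adjusting $C$. ∎

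## VII. Conclusion

When transitions are local, the LRALP needs only approximate local maxima of the functions in the span, whereas a conic cover must contain their global maxima. For low-degree polynomials, the approximate local maxima have measure bounded below independently of the dimension. This gives value and policy guarantees for sampling constraints from the state-relevance weights.

The constants are large, and the bounds describe scaling rather than practical sample sizes. Three gaps remain:

- On the cube, the exponents for $\lambda$-local MDPs differ by the factor $\log L$.
- For unit steps on the cube, the exponent lies between $dH$ and $d^2H\log^2(dH)$, up to constants, in high dimension.
- For large buffers, our lower bound is exponential in $H/B$, while the power of $H$ in our upper bound is polynomial in $H/B$.
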